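\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vU}{\bm{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\title{Preventing Class Collapse Is Not Enough:\\ Attribute Erasure in Supervised Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised contrastive learning (SupCL) often minimizes a convex combination of a supervised and a self-supervised loss, tuned so that classes do not collapse. The aim is to keep the attributes that distinguish instances of a class. We prove that the combined loss has a second failure, which the within-class variance does not detect. For instances with $k$ binary attributes, we determine how much variance the optimal embedding gives to the attributes as $k\to\infty$. For every fixed positive weight on both losses, it falls to zero at an explicit temperature between $1.82/k$ and $2/k$, while the classes stay spread out. At lower temperatures the erasure is exact: for a wide range of augmentation strengths, the unique optimum encodes only parities of two consecutive degrees, and is uncorrelated with every attribute. This happens even when the self-supervised loss alone recovers all attributes. We extend the sharp transition to the spherical model used in identifiability theory, and prove a quantitative form of erasure for all homogeneous augmentation graphs. Finally, we show that removing same-class negatives from the supervised term, with a suitable weight, prevents erasure at all temperatures.
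\end{abstract}

\section{INTRODUCTION}

Supervised contrastive learning (SupCL) treats instances with the same label as positive pairs \citep{khosla2020supervised}. Its minimizers send each class to a single point \citep{graf2021dissecting}. This \emph{class collapse} discards the fine-grained attributes that downstream tasks need. A standard remedy is to add a self-supervised loss, which improves transfer in practice \citep{islam2021broad}.

\citet{lee2025framework} solved the combined problem. They showed that its minimizers belong to the Simplex-to-Simplex Embedding Model (\textsf{SSEM}), and found exactly when the within-class variance is positive. For a given weight, their condition is an upper bound on the temperature. In \textsf{SSEM}, however, all instances of a class are equidistant, because views of different instances never overlap. The model tells us how much variance survives, and leaves open the question that motivates it: \emph{does the surviving variance encode the attributes of the data?}

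We answer this question for the same loss, allowing views to overlap. At low temperature the answer is no, and the cause is the combination of the two losses. Our contributions are the following.
\begin{itemize}
\item In Sec.~\ref{sec:opt}, we give each instance $k$ binary attributes, which augmentation perturbs. We show that the optimal embedding is unique and lies in a family that extends \textsf{SSEM}.
\item In Sec.~\ref{sec:erasure}, we follow the optimum as the temperature decreases. It is first collapsed, then linear in the attributes, and then loses the attributes while remaining spread out. Theorem~\ref{thm:transition} gives the sharp threshold for this \emph{attribute erasure}. It covers approximate minimizers in any dimension $d\gg k$. Theorem~\ref{thm:exact} shows that the erasure becomes exact, and identifies what is learned instead. Theorems~\ref{thm:other} and~\ref{thm:general} treat other data models.
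\item In Sec.~\ref{sec:prevent}, we show that a change to the denominator of the supervised loss removes the erasure.
\end{itemize}

\section{RELATED WORK}

\paragraph{Optimal Embeddings in SupCL.}
The collapsed optimum of the supervised loss is understood for balanced classes \citep{graf2021dissecting} and has been studied for imbalanced ones \citep{behnia2024supervised,nguyen2026optimal}. \citet{vock2026unified} consider general weights on positive pairs, and identify the optimum when the log-weights can be realized as similarities. In our problem they cannot: positive semidefiniteness is a binding constraint, and it determines which features are learned. Our first step, symmetrizing a loss that is convex in the Gram matrix, is standard in this literature \citep{awasthi2022negative,behnia2024supervised,vock2026unified}.

\paragraph{Within-Class Variance and Transfer.}
\citet{chen2022perfectly} pointed out that spread alone does not guarantee transfer. In their argument the loss is invariant under permutations within a class, so good and bad minimizers coexist. They propose augmentation, together with smoothness of the encoder, as one way to break the tie. In our setting augmentation does break the tie, and the unique minimizer is a bad one. \citet{xue2023features} proved that a joint loss preserves subclass features for linear encoders under the spectral loss. The spectral loss selects leading eigenfunctions of the positive-pair graph \citep{haochen2021provable}. In our model the attributes are always the leading within-class eigenfunctions, so that loss cannot exhibit the effect we find. \citet{robinson2021shortcut} observed that the temperature affects which features are suppressed.

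\paragraph{Recovery of Latent Variables.}
The InfoNCE loss \citep{oord2018representation} recovers latent variables linearly when its similarity matches the law of positive pairs \citep{zimmermann2021contrastive,rusak2024infonce}. Our augmentations have this matching form. We show that, for wide encoders and many latent variables, any fixed weight on correct class labels destroys the recovery at low temperature. Hypercube models of augmentation appear in \citet{saunshi2022understanding}, whose bad minimizers arise when views barely overlap.

\section{PROBLEM FORMULATION}
\label{sec:form}

There are $m\ge2$ classes. Each contains $n=2^k$ instances, indexed by their \emph{attributes} $z\in\{\pm1\}^k$. Instance $z$ of class $i$ has a unit embedding vector $\vu_{i,z}\in\mathbb R^d$, and these vectors are optimized freely. We write $\vU_i$ for the embeddings of class $i$ and $\vU$ for all $mn$ of them.

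In an \emph{augmented pair} $z\sim_\rho z'$, the vector $z$ is uniform, and $z'$ is obtained by resampling each attribute independently with probability $1-\rho$. Here $\rho\in(0,1]$, and a larger $\rho$ means a milder augmentation. For a temperature $\tau>0$ and a uniform class $i$, let
\begin{align*}
\loss_{\rm Sup}(\vU)&=-\E_{i,\;z\ne z'}\log\frac{\exp(\vu_{i,z}^\top\vu_{i,z'}/\tau)}{\sum_{\vw\in\vU}\exp(\vu_{i,z}^\top\vw/\tau)},\\
\loss_{\rm Self}(\vU)&=-\E_{i,\;z\sim_\rho z'}\log\frac{\exp(\vu_{i,z}^\top\vu_{i,z'}/\tau)}{\sum_{\vw\in\vU}\exp(\vu_{i,z}^\top\vw/\tau)},
\end{align*}
where $z\neq z'$ denotes a uniform pair of distinct instances. The SupCL loss with weight $\alpha\in(0,1]$ is
\begin{equation}\label{eq:loss}
\loss(\vU)=(1-\alpha)\,\loss_{\rm Sup}(\vU)+\alpha\,\loss_{\rm Self}(\vU).
\end{equation}
For $\rho=1$, this is the loss of \citet{lee2025framework} with one view per instance.

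For $S\subseteq[k]$, the function $z^S=\prod_{j\in S}z_j$ is a \emph{parity} of degree $|S|$. The average of $z^Sz'^S$ over all $S$ of size $\ell$ depends only on the overlap $t=z^\top z'/k$. We denote it by $P_\ell(t)$. It is a normalized Krawtchouk polynomial, with $P_1(t)=t$ and $P_\ell(1)=1$. For a nonnegative sequence $x$, we write $|x|=\sum_{\ell\geq1}x_\ell$. Throughout, $\mu=\frac m{m-1}$ and $\varepsilon=\frac{1-\alpha}{n-1}$.

\section{OPTIMAL EMBEDDING}
\label{sec:opt}

\subsection{Harmonic Embedding Model}

\begin{definition}[Harmonic Embedding Model]\label{def:hem}
Let $a\in[0,1]^k$ with $|a|\le1$. An embedding set follows the Harmonic Embedding Model (\textsf{HEM}) with profile $a$ if, for all $i\ne i'$ and all $z,z'$,
\[
\vu_{i,z}^\top\vu_{i,z'}=1-|a|+\sum_{\ell=1}^ka_\ell P_\ell(z^\top z'/k),
\qquad
\vu_{i,z}^\top\vu_{i',z'}=-\frac{1-|a|}{m-1}.
\]
\end{definition}

Every profile can be realized when $d\ge mn-1$. Take unit vectors $\ve_1,\dots,\ve_m$ forming a centered regular simplex, and orthonormal vectors $\ve_{i,S}$ orthogonal to them. Then set
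\begin{equation}\label{eq:real}
\vu_{i,z}=\sqrt{1-|a|}\;\ve_i+\sum_{S\ne\emptyset}\Big(a_{|S|}\Big/\tbinom k{|S|}\Big)^{1/2}z^S\,\ve_{i,S}.
\end{equation}
\textsf{SSEM} is the case $a_\ell\propto\binom k\ell$, in which all parities have the same weight.

\subsection{Optimal Embeddings are in \textsf{HEM}}

Put $x=a/\tau$ and $G_x=\sum_\ell x_\ell P_\ell$. Let $Z(x)=\E\,e^{G_x(t)}$, where $t$ is the overlap of two independent uniform instances. By substitution, the loss of \textsf{HEM} is $\log n+F(x)$, where
\begin{equation}\label{eq:F}
F(x)=\log\Big(Z(x)+(m-1)e^{-\mu(1/\tau-|x|)}\Big)-\alpha\sum_\ell\rho^\ell x_\ell+\varepsilon|x|.
\end{equation}

\begin{theorem}[Optimality of \textsf{HEM}]\label{thm:hem}
The function $F$ has a unique minimizer $x^\star$ on $\{x\ge0:|x|\le1/\tau\}$. If $d\ge mn-1$, the minimizers of \eqref{eq:loss} are exactly the embedding sets that follow \textsf{HEM} with profile $\tau x^\star$. The same holds for every smaller $d$ in which this profile can be realized.
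\end{theorem}

The proof is in Appendix~\ref{app:hem}. We write $\vU^\star$ for this minimizer, which is unique up to isometry.

\section{FROM CLASS COLLAPSE TO ATTRIBUTE ERASURE}
\label{sec:erasure}

\subsection{Variance Carried by the Attributes}

\begin{definition}[Attribute Variance]
For any embedding set $\vU$, its variance of degree $\ell$ is
\[
V_\ell(\vU)=\frac1m\sum_{i\in[m]}\sum_{|S|=\ell}\big\|\E_z[z^S\vu_{i,z}]\big\|_2^2 .
\]
By Parseval's identity, $V=\sum_{\ell\ge1}V_\ell\le1$ is the average within-class variance. We call $V_1$ the \emph{attribute variance}.
\end{definition}

Class collapse means $V=0$. The vector $\E_z[z_j\vu_{i,z}]$ is half the difference between the means of the subclasses $z_j=1$ and $z_j=-1$. Thus $V_1$ measures the separation of subclasses. In \textsf{HEM} we have $V_\ell=a_\ell$, and $V_1$ decides whether a linear probe can read the attributes.

\begin{proposition}\label{prop:probe}
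If $\vU$ follows \textsf{HEM} and $V_1>0$, every attribute is a linear function of the embedding. If $V_1=0$, no affine probe predicts an attribute better than a constant does, under any loss that is convex in the prediction. This holds even if a separate probe is fitted in each class.
\end{proposition}

The second part is the linear guardedness argument of \citet{belrose2023leace}; see Appendix~\ref{app:linear}.

\subsection{Class Collapse and the Linear Phase}

For $\rho<1$, let $t_\star$ be the smaller root of $t(1-t)=\alpha\rho(1-\rho)$, and define
\begin{equation}\label{eq:b}
b_1=\artanh t_\star,\qquad b_2=\frac{b_1}{2t_\star}.
\end{equation}

\begin{theorem}[Collapse and Linear Recovery]\label{thm:linear}
The following hold for every $k$.
\begin{enumerate}
\item[(a)] $V(\vU^\star)>0$ if and only if $\displaystyle\alpha\rho>\frac{1-\alpha}{n-1}+\frac m{e^{\mu/\tau}+m-1}$.
\item[(b)] If $\rho<1$ and $\tau\ge1/(b_1k)$, then $V_1(\vU^\star)=V(\vU^\star)$.
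\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:linear}. For $\rho=1$, part (a) is the condition of \citet{lee2025framework}. Part (b) supports their use of the variance at moderate temperatures, since all of it then belongs to the attributes.

\subsection{Attribute Erasure}

Lowering $\tau$ only makes the condition in Theorem~\ref{thm:linear}(a) easier to satisfy. Our first main result shows that it also removes the attributes.

\begin{theorem}[Sharp Threshold for Erasure]\label{thm:transition}
Fix $m$ and $\alpha,\rho\in(0,1)$. Let $k\to\infty$ with $d/k\to\infty$ and $1/(\tau k)\to b\in(0,\infty)$. Let $\vU$ be any embedding sets in $\mathbb R^d$ whose loss is within $o(k)$ of the minimum in that dimension. Then $\liminf V(\vU)\ge\min\{1,b_2/b\}$, and
\[
V_1(\vU)\longrightarrow
\begin{cases}
1,& b\le b_1,\\[2pt]
\dfrac{b_1(b_2-b)}{b\,(b_2-b_1)},& b_1\le b\le b_2,\\[8pt]
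0,& b\ge b_2.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:transition}. Since $0<t_\star<\frac12$, the critical temperature $1/(b_2k)$ lies between $1.82/k$ and $2/k$, whatever $m$, $\alpha$ and $\rho$ are. At this temperature the within-class variance tends to its largest possible value, while the attribute variance tends to zero.

A small $V_1$ could still be exploited by a probe of large norm. Our second main result rules this out at lower temperatures. Define
\begin{equation}\label{eq:J}
J(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},
\qquad D=\frac{\rho J'(\rho)}{J(\rho)},\qquad L=\lfloor D\rfloor .
\end{equation}
Here $J'=\artanh$. As $\rho$ runs over $(0,1)$, $D$ increases from $2$ to $\infty$. It is about $2.68$ at $\rho=0.9$ and about $3.02$ at $\rho=0.95$.

\begin{theorem}[Exact Erasure]\label{thm:exact}
Fix $m$ and $\alpha,\rho\in(0,1)$. Suppose that either $\rho\le0.9$, or $\rho\ge0.95$ and $D$ is not an integer. There is $k_0$ such that, for all $k\ge k_0$ and all $\tau\le1/\log n$,
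\[
V_\ell(\vU^\star)=0\qquad\text{for every $\ell\ge1$ other than $L$ and $L+1$.}
\]
In particular, $V_1(\vU^\star)=0$. The classes do not collapse: as $k\to\infty$, uniformly in $\tau$,
\begin{equation}\label{eq:y}
\frac{V_L}{\tau k}\to y_L:=\frac{(L+1-D)J(\rho)}{\rho^L}>0,\qquad
\frac{V_{L+1}}{\tau k}\to y_{L+1}:=\frac{(D-L)J(\rho)}{\rho^{L+1}}>0.
\end{equation}
These conclusions hold for every minimizer in every dimension $d\ge m-1+m\binom{k+1}{L+1}$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. For $\rho\le0.9$, the optimum encodes the class, products of two attributes, and products of three attributes. Milder augmentations erase more. Within each class the embedding is uncorrelated with every polynomial in $z$ of degree below $L$, and $L\to\infty$ as $\rho\to1$. The embedding is still injective, so what is lost is linear access to the attributes.

For example, let $\rho=\frac12$ and $\tau=1/\log n$, with $k$ large. For $\alpha=1$, the variance is $V\approx0.79$, and every attribute can be read exactly (Theorem~\ref{thm:repair}). For $\alpha=\frac12$, the variance is $V\approx0.83$, and the embedding is uncorrelated with every attribute.

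\begin{remark}[Mechanism]\label{rem:mech}
The positive pairs in \eqref{eq:loss} have overlap near $\rho$ with probability $\alpha$, and near $0$ otherwise. The softmax tries to reproduce these two modes. A similarity $kg(t)$ gives the overlap $t$ a total weight of about $e^{k(g(t)-J(t))}$. Two modes therefore require $g$ to touch $J$ from below at both $0$ and $\rho$. Touching at $0$ forces $g'(0)=0$, and $g'(0)$ is proportional to the attribute variance.
\end{remark}

\subsection{Beyond Binary Attributes}

We consider two other models, with no restriction on the embedding dimension. In the \emph{spherical model} of \citet{zimmermann2021contrastive}, $z$ is uniform on the unit sphere of $\mathbb R^k$. Given $z$, the view $z'$ has density proportional to $e^{\kappa z^\top z'}$, where $\kappa=k\rho/(1-\rho^2)$. Sums over instances become averages, and encoders are measurable. In the \emph{categorical model}, each of the $k$ attributes is uniform on $s$ values and is resampled with probability $1-\rho$. In both models, $V_1$ is the within-class variance of the projection of the embedding onto linear functions of $z$, with categories coded as one-hot vectors.

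\begin{theorem}[Other Latent Spaces]\label{thm:other}
Fix $m$ and $\alpha,\rho\in(0,1)$. Let $k\to\infty$ with $1/(\tau k)\to b\in(0,\infty)$, and let the loss of $\vU$ be within $o(k)$ of its infimum.
\begin{enumerate}
\item[(a)] In the spherical model, the conclusions of Theorem~\ref{thm:transition} hold with $b_1=t_\star/(1-t_\star^2)$ and $b_2=b_1/(2t_\star)$.
\item[(b)] In the categorical model with fixed $s\geq2$ and sufficiently large $b$, we have $\liminf V>0$. Moreover, $V_1\to0$ if and only if $\rho\ge\frac{s-2}{s-1}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:other}. In part (a), $b_2<\frac23$. Hence, for $\rho\ge\frac12$, erasure already occurs at $\tau=1/\kappa$, the temperature at which InfoNCE alone identifies the latents.

A quantitative form of erasure needs neither independent attributes nor a limit. Let each class have any number $n\ge2$ of instances. Let an augmented pair equal $(z,z')$ with probability $T_{zz'}/n$, where $T$ is a symmetric stochastic matrix. We call $T$ \emph{homogeneous} if it is invariant under a transitive group of permutations. The trace of $T$ is large when augmentation is mild.

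\begin{theorem}[Homogeneous Augmentations]\label{thm:general}
Let $T$ be homogeneous, let $d\ge mn-1$, and consider any minimizer of \eqref{eq:loss}.
\begin{enumerate}
\item[(a)] If $\alpha<1$, every eigenvalue of the covariance matrix of each class is at most $\frac\tau{2(1-\alpha)}$.
\item[(b)] If $\tau\le1/\log(mn)$, then $V\ge\tau\log(\frac\alpha2\tr T)$.
\item[(c)] Suppose that $\alpha=1$ and $T_{zz'}\propto e^{G_0(z,z')}$, where $G_0\succeq0$ has zero row sums. As $\tau\to0$, the centered Gram matrix of each class, divided by $\tau$, tends to $G_0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. When $\alpha<1$, $\alpha\tr T>2$ and $\tau\le1/\log(mn)$, parts (a) and (b) show that any $r$ features explain at most a fraction
\[
\frac r{2(1-\alpha)\log(\frac\alpha2\tr T)}
\]
of the within-class variance. For example, take $n\ge\kappa\gg1$ equally spaced angles with $T\propto e^{\kappa\cos(\theta-\theta')}$, so that $\tr T\asymp\sqrt\kappa$. As $\tau\to0$, the fraction explained by $(\cos\theta,\sin\theta)$ tends to one if $\alpha=1$. It is $O(1/\log\kappa)$ for every fixed $\alpha<1$.

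\section{PREVENTING ATTRIBUTE ERASURE}
\label{sec:prevent}

We return to binary attributes. One safeguard is to bound the temperature on both sides, using the two parts of Theorem~\ref{thm:linear}. Another is suggested by Remark~\ref{rem:mech}: the second mode is needed only because the supervised loss also uses same-class instances as negatives. Consider
\[
\loss_{\rm Out}(\vU)=-\E_{i,\;z\ne z'}\log\frac{\exp(\vu_{i,z}^\top\vu_{i,z'}/\tau)}{\sum_{i'\ne i}\sum_{\vw\in\vU_{i'}}\exp(\vu_{i,z}^\top\vw/\tau)} .
\]
Supervised losses without same-class negatives are known \citep{chen2022perfectly,feeney2023sincere}, and $\loss_{\rm Out}$ corresponds to the asymptotic supervised term of \citet{chen2022perfectly}. The next result gives a new reason to use it.

\begin{theorem}[Preventing Erasure]\label{thm:repair}
Let $\rho\in(0,1)$, $\alpha\in(0,1]$ and $d\ge mn-1$. Suppose that
\[
c_\alpha:=\frac{1-\alpha}\alpha\Big(\mu+\frac1{n-1}\Big)\ge2\rho-1 .
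\]
Then, for every $k$ and $\tau$, every minimizer of $(1-\alpha)\loss_{\rm Out}+\alpha\loss_{\rm Self}$ follows \textsf{HEM} and has $V_1=V$. Moreover, $V>0$ if and only if $c_\alpha+\frac m{e^{\mu/\tau}+m-1}<\rho$.
\end{theorem}

The proof is in Appendix~\ref{app:linear}. The hypothesis is automatic for $\rho\le\frac12$, where it includes the purely self-supervised case $\alpha=1$. For every $\rho<1$, there is an interval of weights with $2\rho-1\le c_\alpha<\rho$. With such a weight, all attributes are recovered exactly at every sufficiently low temperature.

\section{CONCLUSION}

Positive within-class variance does not certify that SupCL has kept the attributes of the data. Below a sharp temperature, the combined loss moves this variance to higher-order interactions, and eventually the attribute variance is exactly zero. Bounding the temperature from below, or removing same-class negatives from the supervised term, avoids this.

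Our results concern unconstrained embeddings, full-batch denominators, and the layer to which the loss is applied. Theorems~\ref{thm:transition}--\ref{thm:other} are asymptotic in $k$, and we report no experiments. For the values of $\rho$ omitted from Theorem~\ref{thm:exact}, we prove vanishing attribute variance but not exact erasure. The effects of small batches and of a projection head remain open.

\begin{thebibliography}{99}\small
\bibitem[Awasthi et~al.(2022)]{awasthi2022negative} P.~Awasthi, N.~Dikkala, and P.~Kamath. Do more negative samples necessarily hurt in contrastive learning? \emph{ICML}, 2022.
\bibitem[Behnia and Thrampoulidis(2024)]{behnia2024supervised} T.~Behnia and C.~Thrampoulidis. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884, 2024.
\bibitem[Belrose et~al.(2023)]{belrose2023leace} N.~Belrose et~al. LEACE: Perfect linear concept erasure in closed form. \emph{NeurIPS}, 2023.
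\bibitem[Chen et~al.(2022)]{chen2022perfectly} M.~F. Chen, D.~Y. Fu, A.~Narayan, M.~Zhang, Z.~Song, K.~Fatahalian, and C.~R\'e. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. \emph{ICML}, 2022.
\bibitem[Ellis(1985)]{ellis1985entropy} R.~S. Ellis. \emph{Entropy, Large Deviations, and Statistical Mechanics}. Springer, 1985.
\bibitem[Feeney and Hughes(2023)]{feeney2023sincere} P.~Feeney and M.~C. Hughes. SINCERE: Supervised information noise-contrastive estimation revisited. arXiv:2309.14277, 2023.
\bibitem[Graf et~al.(2021)]{graf2021dissecting} F.~Graf, C.~Hofer, M.~Niethammer, and R.~Kwitt. Dissecting supervised contrastive learning. \emph{ICML}, 2021.
\bibitem[HaoChen et~al.(2021)]{haochen2021provable} J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
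\bibitem[Islam et~al.(2021)]{islam2021broad} A.~Islam et~al. A broad study on the transferability of visual representations with contrastive learning. \emph{ICCV}, 2021.
\bibitem[Kelly and Sherman(1968)]{kelly1968general} D.~G. Kelly and S.~Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. \emph{J. Math. Phys.}, 9:466--484, 1968.
\bibitem[Khosla et~al.(2020)]{khosla2020supervised} P.~Khosla et~al. Supervised contrastive learning. \emph{NeurIPS}, 2020.
\bibitem[Lee et~al.(2025)]{lee2025framework} C.~Lee, J.~Oh, K.~Lee, and J.~Sohn. A theoretical framework for preventing class collapse in supervised contrastive learning. \emph{AISTATS}, 2025. arXiv:2503.08203.
\bibitem[Nguyen et~al.(2026)]{nguyen2026optimal} T.~Nguyen, S.~Aeron, D.~R. Brown III, and P.~Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
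\bibitem[van~den Oord et~al.(2018)]{oord2018representation} A.~van~den Oord, Y.~Li, and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem[Rahimi and Recht(2007)]{rahimi2007random} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem[Robinson et~al.(2021)]{robinson2021shortcut} J.~Robinson et~al. Can contrastive learning avoid shortcut solutions? \emph{NeurIPS}, 2021.
\bibitem[Rusak et~al.(2024)]{rusak2024infonce} E.~Rusak, P.~Reizinger, A.~Juhos, O.~Bringmann, R.~S. Zimmermann, and W.~Brendel. InfoNCE: Identifying the gap between theory and practice. arXiv:2407.00143, 2024.
\bibitem[Saunshi et~al.(2022)]{saunshi2022understanding} N.~Saunshi et~al. Understanding contrastive learning requires incorporating inductive biases. \emph{ICML}, 2022.
\bibitem[Sion(1958)]{sion1958general} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.
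\bibitem[Vock et~al.(2026)]{vock2026unified} R.~Vock, E.~Duchesnay, and B.~Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.
\bibitem[Xue et~al.(2023)]{xue2023features} Y.~Xue, S.~Joshi, E.~Gan, P.-Y. Chen, and B.~Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. \emph{ICML}, 2023.
\bibitem[Zimmermann et~al.(2021)]{zimmermann2021contrastive} R.~S. Zimmermann, Y.~Sharma, S.~Schneider, M.~Bethge, and W.~Brendel. Contrastive learning inverts the data generating process. \emph{ICML}, 2021.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{PROOFS}

Let $\sigma_j=z_jz_j'$, so that $t$ is the mean of the $\sigma_j$. Write $\langle\cdot\rangle$ for expectation under the law on $\sigma\in\{\pm1\}^k$ proportional to $e^{G_x(t)}$. Put $q_\ell=\langle P_\ell\rangle$. By symmetry, $q_\ell=\langle\sigma^S\rangle$ whenever $|S|=\ell$. Differentiating \eqref{eq:F} gives
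\begin{equation}\label{eq:grad}
\partial_\ell F=wq_\ell+\mu(1-w)+\varepsilon-\alpha\rho^\ell\;\ge\;q_\ell-\alpha\rho^\ell,
\qquad w=\frac Z{Z+(m-1)e^{-\mu(1/\tau-|x|)}} .
\end{equation}
The inequality uses $q_\ell\le1<\mu$. Also $Z\ge1$, by Jensen's inequality and $\E P_\ell=0$. Multiplying $\sigma^S$ by a uniformly chosen $\sigma_j$ gives the recurrence
\begin{equation}\label{eq:rec}
tP_\ell=(1-\ell/k)P_{\ell+1}+(\ell/k)P_{\ell-1}.
\end{equation}
In particular, for fixed $\ell$, the coefficients of $P_\ell(t)-t^\ell$ are $O(1/k)$.

\subsection{The Optimality of \textsf{HEM}}
\label{app:hem}

\begin{lemma}\label{lem:sym}
In any dimension, $\loss(\vU)\ge\log n+F(x)$, where $x_\ell=V_\ell(\vU)/\tau$. Equality holds if and only if $\vU$ follows \textsf{HEM}.
\end{lemma}
\begin{proof}
As a function of the Gram matrix, $\loss$ is a linear term plus the average log-sum-exp of the rows. Log-sum-exp is strictly convex in all directions other than the all-ones vector. The diagonal is fixed, so $\loss$ is strictly convex on Gram matrices.

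The loss is unchanged if we permute the classes, or apply a separate symmetry of the cube to each class. Averaging the Gram matrix over this group decreases the loss, strictly unless the matrix is invariant. Expand $\vu_{i,z}$ in parities. Sign changes remove the cross terms between different parities, and coordinate permutations equalize parities of the same degree. So the averaged same-class entries are $\sum_{\ell\ge0}V_\ell P_\ell(t)$, where $V_0=1-V$.

The averaged entries between classes equal one constant $c$. The entries of a Gram matrix have a nonnegative sum, so $V_0+(m-1)c\ge0$. The loss is strictly increasing in $c$, and $c=-V_0/(m-1)$ gives \textsf{HEM}. Its loss is $\log n+F(x)$, because $P_\ell$ has mean $\rho^\ell$ on augmented pairs and mean $-1/(n-1)$ on distinct pairs.
\end{proof}

The map from $x$ to the Gram matrix is affine and injective, so $F$ is strictly convex on a compact convex set. Together with Lemma~\ref{lem:sym} and \eqref{eq:real}, this proves Theorem~\ref{thm:hem}.

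For small dimensions we use random features, in the manner of \citet{rahimi2007random}.

\begin{lemma}\label{lem:dim}
If $d'=d-m+1\geq1$, the minimum of $\loss$ in $\mathbb R^d$ is at most $\log n+F(x^\star)+1/(2\tau^2d')$.
\end{lemma}
\begin{proof}
Let $a=\tau x^\star$. We may assume $a\ne0$. Draw $S_1,\dots,S_{d'}$ independently, choosing the size $\ell$ with probability $a_\ell/|a|$ and then a uniform set of that size. With independent uniform signs $\xi_{i,r}$, define the unit vectors
\[
\vu_{i,z}=\Big(\sqrt{1-|a|}\,\ve_i,\ \sqrt{|a|/d'}\,\big(\xi_{i,r}z^{S_r}\big)_{r\le d'}\Big)\in\mathbb R^d.
\]
Each Gram entry $\widehat K$ has as its mean the corresponding entry $K$ of \textsf{HEM}. Hoeffding's lemma gives $\E e^{\widehat K/\tau}\le e^{K/\tau+1/(2\tau^2d')}$. Applying Jensen's inequality to the logarithm of each denominator bounds the expected loss as claimed.
\end{proof}

\subsection{The Linear Phase and the Modified Loss}
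\label{app:linear}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
Up to isometry, \textsf{HEM} is given by \eqref{eq:real}. The probe $\sqrt{k/a_1}\sum_i\ve_{i,\{j\}}$ then returns $z_j$. If $V_1=0$, an affine probe has the same mean on the two subclasses $z_j=\pm1$ of a class. By Jensen's inequality on each subclass, replacing the probe by this mean does not increase a convex loss. The same argument applies to a probe shared by all classes.
\end{proof}

\begin{lemma}\label{lem:ray}
Let $\rho<1$ and $c\ge0$. Let $x=(x_1,0,\dots,0)$ minimize $F(x)+c|x|$ among feasible vectors of this form, and put $\theta=\tanh(x_1/k)$. If $\theta\le t_\star$, then $x$ minimizes $F(x)+c|x|$ over the whole feasible set.
\end{lemma}
\begin{proof}
At $x$, the $\sigma_j$ are independent with mean $\theta$, so $q_\ell=\theta^\ell$. Since $\theta\le t_\star\le\min\{\rho,\frac12\}$, for $\ell\geq2$ we have
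\[
\partial_\ell F-\partial_1F=\alpha\rho(1-\rho)\sum_{j=0}^{\ell-2}\rho^j-w\,\theta(1-\theta)\sum_{j=0}^{\ell-2}\theta^j\ge0 .
\]
Hence the derivative of the objective towards a feasible $x'$ is at least $(\partial_1F+c)(|x'|-x_1)$. This is nonnegative by the optimality of $x_1$, and convexity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By \eqref{eq:grad}, $\partial_\ell F(0)=\frac m{e^{\mu/\tau}+m-1}+\varepsilon-\alpha\rho^\ell$, which is smallest for $\ell=1$. So $x^\star=0$ if and only if $\partial_1F(0)\ge0$, proving (a). In (b), $x_1/k\le1/(\tau k)\le\artanh t_\star$, and Lemma~\ref{lem:ray} applies with $c=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
The modified loss has the same symmetries as $\loss$. It is strictly convex because $\alpha>0$, and it increases in the entries between classes. So the proof of Lemma~\ref{lem:sym} applies. On \textsf{HEM}, $\loss_{\rm Out}$ is a constant plus $(\mu+\frac1{n-1})|x|$. We must therefore minimize $F_1(x)+c_\alpha|x|$, where $F_1$ is \eqref{eq:F} with $\alpha=1$. For $F_1$ we have $t_\star=\min\{\rho,1-\rho\}$.

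Take $x$ and $\theta$ as in Lemma~\ref{lem:ray}. If $x_1>0$, then $\partial_1F_1+c_\alpha\le0$, and \eqref{eq:grad} gives $\theta\le\rho-c_\alpha\le\min\{\rho,1-\rho\}$. If $x_1=0$, then $\theta=0$. In both cases the lemma applies. Finally, $x_1>0$ if and only if $\partial_1F_1(0)+c_\alpha<0$.
\end{proof}

\subsection{The Sharp Threshold}
\label{app:transition}

Let $Y_b$ be the set of nonnegative sequences $y=(y_\ell)_{\ell\ge1}$ with $|y|\le b$. Define
\[
g_y(t)=\sum_\ell y_\ell t^\ell,\qquad \Psi(y)=\max_t\big(g_y(t)-J(t)\big)-\alpha g_y(\rho).
\]
For $t\geq0$ we have $g_y(-t)\le g_y(t)\le b$ and $J(-t)\ge J(t)$. So the maximum is attained in the compact interval $I=\{t\in[0,1]:J(t)\le b\}$. The function $\Psi$ is Lipschitz in the $\ell^1$ norm.

\begin{lemma}\label{lem:limit}
In the setting of Theorem~\ref{thm:transition}, let $x_\ell=V_\ell(\vU)/\tau$. Every coordinatewise subsequential limit $y$ of $x/k$ minimizes $\Psi$ on $Y_b$.
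\end{lemma}
\begin{proof}
The logarithm in \eqref{eq:F} lies between $\log Z$ and $\log Z+\log m$, and $\varepsilon|x|=o(1)$. For independent instances, each possible overlap $t$ has probability between $e^{-kJ(t)}/(k+1)$ and $e^{-kJ(t)}$. Therefore
\begin{equation}\label{eq:laplace}
k^{-1}\log Z(ky')\to\max_t(g_{y'}-J),
\end{equation}
uniformly over bounded $y'\geq0$ supported on a fixed finite set. Finitely supported $y'$ with $|y'|<b$ are dense in $Y_b$, and $ky'$ is eventually feasible. Lemmas~\ref{lem:sym} and~\ref{lem:dim}, with $1/(\tau^2d')=o(k)$, now give $\limsup F(x)/k\le\inf_{Y_b}\Psi$.

For the lower bound, fix $N$ and split $G_x=G_{\le N}+G_{>N}$ by degree. Products of positive semidefinite kernels are positive semidefinite, and so have nonnegative mean on independent pairs. Hence
\[
Z(x)\ge\E\big[e^{G_{\le N}}(1+G_{>N})\big]\ge\E\,e^{G_{\le N}}.
\]
Also $\sum_{\ell>N}\rho^\ell x_\ell\le\rho^N|x|$. Apply \eqref{eq:laplace} along the subsequence, and then let $N\to\infty$. This gives $\liminf F(x)/k\ge\Psi(y)$. By Fatou's lemma, $y\in Y_b$.
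\end{proof}

A \emph{dual pair} consists of a probability measure $\nu$ on $I$ and a number $c\ge0$ such that
\[
\eta_\ell:=\int t^\ell\,d\nu+c-\alpha\rho^\ell\ge0\qquad\text{for all }\ell\ge1 .
\]
It \emph{certifies} $y\in Y_b$ if $\nu$ is supported on maximizers of $g_y-J$, every $y_\ell\eta_\ell$ is zero, and $c(b-|y|)=0$.

\begin{lemma}\label{lem:dual}
Some dual pair certifies all minimizers of $\Psi$ on $Y_b$. Any dual pair that certifies some $y\in Y_b$ certifies all minimizers. If a dual pair has $\nu(\{0\})=0$ and $\eta_1=0$, then $\eta_\ell>0$ for all $\ell\ge3$.
\end{lemma}
\begin{proof}
For every dual pair and every $y\in Y_b$,
\[
\Psi(y)+\int J\,d\nu+cb=\Big[\max(g_y-J)-\int(g_y-J)\,d\nu\Big]+\sum_\ell y_\ell\eta_\ell+c(b-|y|).
\]
The three terms on the right are nonnegative, and they all vanish exactly when the pair certifies $y$. This proves the second claim.

The function $\int(g_y-J)\,d\nu-\alpha g_y(\rho)$ is affine and continuous in each of $y$ and $\nu$, and the probability measures on $I$ form a weakly compact convex set. By the minimax theorem \citep{sion1958general}, $\inf_y\max_\nu$ equals $\max_\nu\inf_y$. Take a maximizing $\nu$ and set $c=\sup_\ell(\alpha\rho^\ell-\int t^\ell d\nu)_+$. Then $\inf\Psi=-\int J\,d\nu-cb$, which proves the first claim.

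For the last claim, consider
\[
\eta_\ell/\rho^\ell=\int(t/\rho)^\ell\,d\nu+c\rho^{-\ell}-\alpha .
\]
This is strictly convex in $\ell$ unless $c=0$ and $\nu=\delta_\rho$. In that case $\eta_1=(1-\alpha)\rho>0$, which is excluded. A nonnegative strictly convex sequence that vanishes at $\ell=1$ is positive for $\ell\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Since $\alpha\rho(1-\alpha\rho)>\alpha\rho(1-\rho)$, we have $t_\star<\alpha\rho<1-t_\star$. The function $J'$ is strictly convex on $[0,1)$, vanishes at $0$, and tends to infinity at $1$. So, for $y_1\geq0$, the equation
\begin{equation}\label{eq:cw}
y_1+2y_2t=J'(t)
\end{equation}
has at most one root in $(0,1)$. A root exists if $y_1>0$, and any root is the unique maximizer of $y_1t+y_2t^2-J(t)$ on $[0,1]$. This is the mean-field equation of the Curie--Weiss model \citep{ellis1985entropy}. Note that $b_1=J'(t_\star)$.

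\emph{Case $b\le b_2$.} If $b\le b_1$, take $y=(b,0,\dots)$ and the point $t\le t_\star$ with $J'(t)=b$. Otherwise take
\[
t=t_\star,\qquad y_1=\frac{b_1(b_2-b)}{b_2-b_1},\qquad y_2=b-y_1,\qquad y_\ell=0\ \ (\ell\geq3).
\]
In both cases \eqref{eq:cw} holds. Let $\nu=\delta_t$ and $c=\alpha\rho-t>0$. Then $\eta_1=0$ and $\eta_2=\alpha\rho(1-\rho)-t(1-t)\ge0$, with equality if $t=t_\star$. Strict convexity of $\eta_\ell/\rho^\ell$ gives $\eta_\ell>0$ for $\ell\ge3$. Thus $(\nu,c)$ is a dual pair that certifies $y$, and hence all minimizers. Every minimizer is therefore supported on $\{1,2\}$, has sum $b$, and satisfies \eqref{eq:cw} at $t$. As $t<\frac12$, it equals $y$.

\emph{Case $b>b_2$.} Suppose that a minimizer $y$ has $y_1>0$, and let $(\nu,c)$ certify it. Then $\eta_1=0$, and $0$ is not a maximizer of $g_y-J$. By Lemma~\ref{lem:dual}, $y$ is supported on $\{1,2\}$. So $\nu=\delta_t$, where $t$ solves \eqref{eq:cw}.

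Now $\eta_1=0$ gives $t=\alpha\rho-c\le\alpha\rho$, and $\eta_2\ge0$ gives $t(1-t)\le\alpha\rho(1-\rho)$. Hence $t\le t_\star$, so $c>0$ and $y_1+y_2=b$. By \eqref{eq:cw}, $J'(t)>2tb$. Since $J'(t)/t$ is increasing, $b<J'(t_\star)/(2t_\star)=b_2$, a contradiction. Thus $y_1=0$. Also $|y|\ge b_2$, since otherwise $y$ would minimize $\Psi$ on $Y_{b_2}$, contrary to the first case.

Every subsequence of $x/k$ has a coordinatewise convergent subsequence. Along it, $V_1\to y_1/b$ and $\liminf V\ge|y|/b$. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\subsection{Other Latent Spaces}
\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
We first check that Lemmas~\ref{lem:limit} and~\ref{lem:dual} carry over.

On the sphere, let $t=z^\top z'$, and let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$. It is a positive semidefinite kernel, and it converges uniformly to $t^\ell$ as $k\to\infty$. For independent pairs, $t$ has density proportional to $(1-t^2)^{(k-3)/2}$, so \eqref{eq:laplace} holds with $J(t)=-\frac12\log(1-t^2)$. For augmented pairs, $t\to\rho$ in probability, because $\kappa=kJ'(\rho)$. The mean of $P_\ell$ on augmented pairs, which replaces $\rho^\ell$ in \eqref{eq:F}, therefore tends to $\rho^\ell$. This mean is the ratio of modified Bessel functions $I_{k/2-1+\ell}(\kappa)/I_{k/2-1}(\kappa)$. It is positive and decreasing in $\ell$, which controls the degrees above $N$ in Lemma~\ref{lem:limit}. Here $\varepsilon=0$.

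In the categorical model, put $\sigma_j=(s\mathbf 1\{z_j=z_j'\}-1)/(s-1)$. Let $t$ be the mean of the $\sigma_j$, and let $P_\ell$ be the average of $\sigma^S$ over $|S|=\ell$. Again $P_\ell$ is positive semidefinite, tends uniformly to $t^\ell$, and has mean $\rho^\ell$ on augmented pairs. Equation \eqref{eq:laplace} holds with
\[
J(t)=p\log(sp)+(1-p)\log\frac{s(1-p)}{s-1},\qquad p=\frac{1+(s-1)t}s .
\]
Since $J''$ is proportional to $1/(p(1-p))$ and $1/s\le\frac12$, we have $J(-t)\ge J(t)$ whenever $0\le t\le1/(s-1)$.

In both models, $P_\ell$ is proportional to the reproducing kernel of the functions of degree $\ell$, and these spaces are inequivalent irreducible representations of the symmetry group. Averaging therefore gives the kernel $\sum_\ell V_\ell P_\ell$ and the inequality of Lemma~\ref{lem:sym}. Every finitely supported profile is realized as in \eqref{eq:real}, with orthonormal bases of these spaces in place of parities. Lemma~\ref{lem:dim} is not needed. The proofs of Lemmas~\ref{lem:limit} and~\ref{lem:dual} now apply.

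(a) The function $J'(t)=t/(1-t^2)$ has the three properties used in the proof of Theorem~\ref{thm:transition}, so that proof applies unchanged.

(b) We have $\Psi(0)=0$, while $\Psi(y_1,0,\dots)=-\alpha\rho y_1+O(y_1^2)$. So minimizers are bounded away from zero in $\ell^1$, and $\liminf V>0$. Taking $t=1$ gives $\Psi(y)\ge(1-\alpha\rho)|y|-\log s$. For large $b$, minimizers thus have $|y|<b$, and certifying pairs have $c=0$.

Put $t_0=\frac{s-2}{2(s-1)}$ and $\omega=2p-1$, a positive multiple of $t-t_0$. Up to an affine function, $J(t)$ equals $J_{\rm bin}(\omega)$, where $J_{\rm bin}$ is the function in \eqref{eq:J}. For quadratic $g$, the function $g-J$ is thus a constant plus $h\omega+A\omega^2-J_{\rm bin}(\omega)$. By the discussion of \eqref{eq:cw}, it has either one maximizer, or two that are symmetric about $t_0$.

Suppose that a minimizer has $y_1>0$. As before, $g_y$ is quadratic, $\nu$ is supported on $t>0$, and $\int t\,d\nu=\alpha\rho$. Since $\int t^2d\nu\ge\alpha\rho^2>(\alpha\rho)^2$, there are two atoms. They lie in $(0,2t_0)$ by symmetry. Hence
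\[
0<\int t(2t_0-t)\,d\nu\le\alpha\rho(2t_0-\rho),
\]
and $\rho<2t_0$. This proves that $V_1\to0$ when $\rho\ge2t_0$.

Conversely, suppose $\rho<2t_0$. The equation $t(2t_0-t)=\alpha\rho(2t_0-\rho)$ has roots $0<t_-<\alpha\rho<t_+<2t_0$. Let $\nu$ be the measure on these roots with mean $\alpha\rho$. Its second moment is $\alpha\rho^2$. With $c=0$, we get $\eta_1=\eta_2=0$, and $\eta_\ell>0$ for $\ell\geq3$ by strict convexity.

Let $\omega_+$ correspond to $t_+$. Choose $g_y=y_1t+y_2t^2$ with $h=0$ and $A=\artanh(\omega_+)/(2\omega_+)$. Then $y_2>0$, and $g_y-J$ is maximal exactly at $t_\pm$. Its derivative is positive to the left of $t_-$, so $y_1=(g_y-J)'(0)>0$. For large $b$, the pair $(\nu,0)$ certifies $y$. Every minimizer is then quadratic with $g'=J'$ at $t_\pm$, and so equals $y$. Thus $V_1\to y_1/b>0$.
\end{proof}

\subsection{Exact Erasure}
\label{app:exact}

We minimize $F$ over the two degrees $L$ and $L+1$, and then check that all other partial derivatives are positive. They vanish to leading order, so we need terms of order $1/k$. It suffices to treat an arbitrary sequence $\tau_k\le1/(k\log2)$, since this gives uniformity in $\tau$.

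\paragraph{Step 1: the limiting polynomial.}
Let $y$ be given by \eqref{eq:y}, with all other coordinates zero. Put $g=g_y$ and $\varphi=J-g$. We claim that $\varphi\ge0$ on $[-1,1]$, that its only zeros are $0$ and $\rho$, and that $\varphi''>0$ at both.

The series in \eqref{eq:J} gives $J(t)/J(\rho)=\E(t/\rho)^N$, where the random integer $N$ has mean $D$ and takes every positive even value. By \eqref{eq:y}, $g(t)/J(\rho)=\E\lambda(N)$, where $\lambda$ is the affine function that agrees with $\ell\mapsto(t/\rho)^\ell$ at $L$ and $L+1$. So $\varphi(\rho)=0$, and strict convexity gives $\varphi(t)>0$ for all other $t\in(0,1]$. For $t<0$ we have $g(t)<g(|t|)\le J(t)$, because one of $L$ and $L+1$ is odd.

The same representation gives $\rho^2\varphi''(\rho)=J(\rho)\,\E(N-L)(N-L-1)>0$. Finally, $\varphi''(0)=1-2y_2$. This is $1$ if $L\ge3$. If $L=2$, it is positive because the series gives $\rho^2y_2=3J(\rho)-\rho J'(\rho)<\rho^2/2$. This proves the claim. In particular, $|y|=g(1)<\log2$. Set
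\[
v_0=\frac1{\varphi''(0)}\ge1,\qquad v_1=\frac1{\varphi''(\rho)},\qquad\gamma=\frac{v_1-(1-\rho^2)}{2\rho^2}.
\]
We have $\gamma>0$, since $g''(\rho)>0$ and $J''(\rho)=1/(1-\rho^2)$.

\paragraph{Step 2: the candidate.}
Let $x$ minimize $F$ among feasible vectors supported on $\{L,L+1\}$. The term $t=1$ in $Z$ gives $F(x)\ge(1-\alpha\rho)|x|-k\log2$, while $F(0)\le\log m$. So $x/k$ is bounded. Since $ky$ is feasible, \eqref{eq:laplace} shows that every limit point $y'$ of $x/k$ has $\Psi(y')\le\Psi(y)=-\alpha J(\rho)$. With $M=\max(g_{y'}-J)\ge0$, however,
\[
\Psi(y')+\alpha J(\rho)=(1-\alpha)M+\alpha\big(M-g_{y'}(\rho)+J(\rho)\big),
\]
and both terms are nonnegative. So $g_{y'}$ touches $J$ from below at $\rho$. Matching values and derivatives there gives $y'=y$.

Thus $x/k\to y$. For large $k$, both coordinates of $x$ are positive and $1/\tau-|x|=\Omega(k)$. Hence $\partial_LF=\partial_{L+1}F=0$ and $1-w=e^{-\Omega(k)}$. By \eqref{eq:grad},
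\begin{equation}\label{eq:stat}
q_\ell=\alpha\rho^\ell+O(e^{-\Omega(k)})\qquad\text{for }\ell\in\{L,L+1\}.
\end{equation}
It remains to prove that $q_\ell>\alpha\rho^\ell$ for all other $\ell\in[k]$. Then \eqref{eq:grad} and convexity give $x=x^\star$.

\paragraph{Step 3: estimates for $P_\ell$.}
For $\ell\le k/2$,
\begin{equation}\label{eq:small}
|P_\ell(t)|\le r^\ell,\qquad r=2|t|+2\sqrt{\ell/k}.
\end{equation}
Indeed, \eqref{eq:rec} gives $|P_{j+1}|\le2|t||P_j|+2(\ell/k)|P_{j-1}|$ for $j<\ell$, and $2|t|r+2\ell/k\le r^2$.

Fix a constant $C$. Uniformly for $t\in[\rho/2,1]$ and $\ell\le C\sqrt k$,
\begin{equation}\label{eq:large}
P_\ell(t)=t^\ell\exp\Big(-\frac{\ell(\ell-1)(1-t^2)}{2kt^2}+O(\ell^3/k^2)\Big).
\end{equation}
To see this, put $r_j=P_{j+1}/P_j$. Then $r_0=t$, and \eqref{eq:rec} gives $r_j=t-\frac j{k-j}(r_{j-1}^{-1}-t)$. By induction, $r_j\ge\rho/4$ and $r_j=t+O(j/k)$. Substituting once more gives $r_j/t=1-\frac{j(1-t^2)}{kt^2}+O(j^2/k^2)$. Multiply over $j<\ell$.

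\paragraph{Step 4: the two modes.}
Let $\varphi_k=J-G_x/k$. The polynomial $G_x/k$ has degree $L+1$ and converges to $g$ coefficientwise. So $\varphi_k$ has a local minimum $t_k\to\rho$. Also $\varphi_k'(0)=O(1/k)$. By Stirling's formula, the probability of $t$ under $\langle\cdot\rangle$ is
\[
Z^{-1}\sqrt{\frac2{\pi k(1-t^2)}}\;e^{-k\varphi_k(t)}\big(1+O(1/k)\big)
\]
on compact subsets of $(-1,1)$, and it is at most $Z^{-1}e^{-k\varphi_k(t)}$ everywhere. Consider the windows
\[
W_0=\{|t|\le k^{-1/5}\},\qquad W_1=\{|t-t_k|\le k^{-1/5}\}.
\]
By Step 1, $\varphi_k$ is uniformly strongly convex in fixed neighborhoods of $0$ and $\rho$, and is bounded below by a positive constant elsewhere. So the probability outside the windows is $e^{-\Omega(k^{3/5})}$. Let $\E_0$ and $\E_1$ denote conditional expectation on the two windows, and let $p_k$ be the probability of $W_1$. Then
\begin{equation}\label{eq:split}
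q_\ell=p_k\E_1P_\ell+(1-p_k)\E_0P_\ell+O\big(e^{-\Omega(k^{3/5})}\big).
\end{equation}
The error is $o(\rho^\ell/k)$ uniformly for $\ell\le C\sqrt k$. On $W_0$, the variable $\xi=\sqrt k\,t$ converges in law to $N(0,v_0)$. On $W_1$, the variable $\sqrt k(t-t_k)$ converges in law to $N(0,v_1)$. Both have uniformly sub-Gaussian tails, by strong convexity.

\emph{The mode at $\rho$.} Put $\bar t=\E_1t$ and $\Delta=t/\bar t-1$. We claim that, uniformly for $1\le\ell\le C\sqrt k$,
\[
k\log\E_1(1+\Delta)^\ell=\frac{v_1}{2\rho^2}\,\ell(\ell-1)+o(\ell^2).
\]
It suffices to consider sequences along which $\ell/\sqrt k$ converges. If the limit is zero, expand to second order. We have $\E_1\Delta=0$ and $k\E_1\Delta^2\to v_1/\rho^2$. The remainder is at most $\E_1[\ell^3|\Delta|^3e^{\ell|\Delta|}]=O(\ell^3k^{-3/2})=o(\ell^2/k)$. If the limit is $\lambda>0$, the sub-Gaussian tails give $\E_1(1+\Delta)^\ell\to e^{\lambda^2v_1/(2\rho^2)}$. This proves the claim. As $t\to\rho$ uniformly on $W_1$, \eqref{eq:large} now yields
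\begin{equation}\label{eq:mode1}
k\log\E_1P_\ell=k\ell\log\bar t+\gamma\,\ell(\ell-1)+o(\ell^2),\qquad 1\le\ell\le C\sqrt k .
\end{equation}

\emph{The mode at $0$.} We claim that
\begin{equation}\label{eq:mode0}
k\E_0P_1\to3y_3v_0(v_0-1),\qquad k\E_0P_2\to v_0-1,\qquad \E_0P_\ell=o(\rho^\ell/k),
\end{equation}
the last uniformly for $3\le\ell\le C\sqrt k$. For $3\le\ell\le5$, \eqref{eq:small} gives $\E_0|P_\ell|=O(k^{-3/2})$. For $\ell\ge6$, it gives $|P_\ell|/\rho^\ell\le(3k^{-1/5}/\rho)^6$ on $W_0$. The second limit follows from $P_2=(\xi^2-1)/(k-1)$.

For the first limit, let $H$ be the odd part of $G_x$. Then $H=x_jP_j$, where $j\ge3$ is the odd one of $L$ and $L+1$. By \eqref{eq:small}, on $W_0$,
\[
|H|=O\big(k^{-1/2}(1+|\xi|)^3\big)=o(1)\,(1+|\xi|)^2.
\]
Moreover, $\sqrt k\,H\to y_3(\xi^3-3\xi)$ locally uniformly in $\xi$. For $j=3$, this follows from $P_3=\frac{k^2t^3-(3k-2)t}{(k-1)(k-2)}$. For $j\ge5$, it follows from \eqref{eq:small} and $y_3=0$. Let $\E_{\rm ev}$ refer to the symmetric law on $W_0$ obtained by deleting $H$ from $G_x$. It has the same Gaussian limit, and uniformly sub-Gaussian tails. By uniform integrability,
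\[
k\E_0t=\frac{\E_{\rm ev}[\xi\sqrt k\sinh H]}{\E_{\rm ev}[\cosh H]}\to y_3(3v_0^2-3v_0).
\]

\paragraph{Step 5: degrees from $2$ to $C\sqrt k$.}
Equations \eqref{eq:stat} and \eqref{eq:split}--\eqref{eq:mode0} at $\ell=L+1$ give $p_k\to\alpha$. Define
\[
R_\ell=k\log\frac{p_k\E_1P_\ell}{\alpha\rho^\ell},\qquad\zeta=\frac{(1-\alpha)(v_0-1)}{\alpha\rho^2}\ge0 .
\]
The same equations give $R_{L+1}\to0$ and $R_L\to-\zeta$. Here $\zeta=0$ if $L\ge3$, since then $v_0=1$. By \eqref{eq:mode1},
\[
R_\ell=k\log(p_k/\alpha)+\ell\,k\log(\bar t/\rho)+\gamma\ell(\ell-1)+o(\ell^2).
\]
The two known limits determine the limits of $k\log(p_k/\alpha)$ and $k\log(\bar t/\rho)$. Hence, uniformly for $1\le\ell\le C\sqrt k$,
\[
R_\ell=Q(\ell)+o(\ell^2),\qquad Q(\ell)=(\ell-L-1)\big(\gamma(\ell-L)+\zeta\big).
\]
There is $c_0>0$, independent of $C$, such that $Q(\ell)\ge2c_0\ell^2$ for all integers $\ell\ge2$ other than $L$ and $L+1$. For these $\ell\le C\sqrt k$, we also have $\E_0P_\ell=o(\rho^\ell/k)$; the degree $\ell=2$ occurs here only when $v_0=1$. So \eqref{eq:split} gives, for large $k$,
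\begin{equation}\label{eq:margin}
q_\ell\ge\alpha\rho^\ell\big(e^{c_0\ell^2/k}-o(1/k)\big)>\alpha\rho^\ell .
\end{equation}

\paragraph{Step 6: degree one.}
By \eqref{eq:split} and \eqref{eq:mode0},
\[
k(q_1-\alpha\rho)\to\alpha\rho\,Q(1)+3(1-\alpha)y_3v_0(v_0-1).
\]
If $\rho\ge0.95$, then $L\ge3$ and the limit is $\alpha\rho\gamma L(L-1)>0$. If $\rho\le0.9$, then $L=2$ and the limit is
\[
2\alpha\rho\gamma+(1-\alpha)(v_0-1)\big(3y_3v_0-2/\rho\big).
\]
This is positive provided that $3\rho y_3\ge2(1-2y_2)$. Substitute $\rho^3y_3=\rho J'(\rho)-2J(\rho)$ and $\rho^2y_2=3J(\rho)-\rho J'(\rho)$. The condition becomes
\[
0\le6J(\rho)-\rho J'(\rho)-2\rho^2=\rho^4\Big(\frac16-\sum_{j\ge4}\frac{(2j-6)\rho^{2j-4}}{2j(2j-1)}\Big).
\]
The bracket decreases in $\rho$, so it suffices to check $\rho=0.9$. There $\rho J'(\rho)=0.45\log19<1.3251$ and $J(\rho)=0.45\log19+0.5\log0.19>0.4946$. The expression is therefore larger than $0.02$.

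\paragraph{Step 7: large degrees.}
Choose $C_0$ with $\alpha e^{c_0C_0^2}\ge2$. Put $\ell_0=\lceil C_0\sqrt k\rceil$ and $C=3C_0$. By \eqref{eq:margin}, $q_\ell\ge\rho^\ell$ for $\ell_0\le\ell\le2\ell_0$.

We now use the second Griffiths inequality \citep{kelly1968general}. It states that a law on $\{\pm1\}^k$ proportional to $\exp(\sum_Sh_S\sigma^S)$, with all $h_S\ge0$, satisfies $\langle\sigma^S\sigma^{S'}\rangle\ge\langle\sigma^S\rangle\langle\sigma^{S'}\rangle$ for all $S,S'$. Our law has this form. Taking disjoint sets gives $q_{\ell+\ell'}\ge q_\ell q_{\ell'}$ for $\ell+\ell'\le k$. Every $\ell\ge\ell_0$ is a sum of integers in $[\ell_0,2\ell_0]$. Hence $q_\ell\ge\rho^\ell>\alpha\rho^\ell$ for all $\ell_0\le\ell\le k$.

All degrees are now covered, so $x=x^\star$. Step 2 gives \eqref{eq:y}. The realization \eqref{eq:real} uses $m-1+m\big(\binom kL+\binom k{L+1}\big)$ dimensions, and Theorem~\ref{thm:hem} completes the proof of Theorem~\ref{thm:exact}. \qed

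\subsection{Homogeneous Augmentations}
\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Average over the transitive group separately in each class, and over permutations of classes, as in Lemma~\ref{lem:sym}. The optimal Gram matrix then has entries $1-V+\tau G(z,z')$ within a class and $-(1-V)/(m-1)$ between classes. Here $G\succeq0$ is invariant and has zero row sums. Its diagonal is a constant $|G|=V/\tau$. Every such $G$ with $|G|\le1/\tau$ is realizable in dimension $mn-1$.

Let $Z=\E e^G$ over independent pairs, and let $\langle\cdot\rangle$ refer to the law on pairs proportional to $e^G$. Let $\E_T$ refer to augmented pairs. The objective is \eqref{eq:F}, with $|G|$ in place of $|x|$ and $\E_TG$ in place of $\sum_\ell\rho^\ell x_\ell$. Its derivative along an invariant kernel $H\succeq0$ with zero row sums and diagonal $|H|$ is
\begin{equation}\label{eq:dir}
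w\langle H\rangle+\big(\mu(1-w)+\varepsilon\big)|H|-\alpha\E_TH .
\end{equation}

(a) Write $G(z,z')=\sum_j\lambda_jf_j(z)f_j(z')$, with the $f_j$ orthonormal for the uniform law. The nonzero covariance eigenvalues are the nonzero numbers $\tau\lambda_j$. Suppose the largest $\lambda_j$ is $\lambda>0$, attained for $j\le r$. Put $H=\sum_{j\le r}f_j(z)f_j(z')$. This kernel is invariant, so $H\le|H|=r$. Moving in the direction $-H$ is feasible, so \eqref{eq:dir} is at most zero. Hence $\langle H\rangle\le\alpha r$.

Let $\psi(z)=(\sqrt{\lambda_j}f_j(z))_j$ and $h=\psi(z)-\psi(z')$. Then $e^{G(z,z')}=e^{|G|}e^{-\|h\|^2/2}$. For a standard Gaussian vector $\xi$,
\[
\E_{z,z'}\big[(1-h_j^2)e^{-\|h\|^2/2}\big]=\E_\xi\Big[\xi_j^2\,\big|\E_ze^{\mathrm i\xi^\top\psi(z)}\big|^2\Big]\ge0 .
\]
Thus $\langle h_j^2\rangle\le1$. Summing over $j\le r$ gives $2\lambda(r-\langle H\rangle)\le r$, and so $\lambda\le\frac1{2(1-\alpha)}$.

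(b) If $V=1$, the claim follows from $\tr T\le n$. Otherwise the direction $H=n\mathbf 1\{z=z'\}-1$ is feasible, so \eqref{eq:dir} is nonnegative. Here $\langle H\rangle=e^{|G|}/Z-1$, $\E_TH=\tr T-1$ and $\varepsilon|H|=1-\alpha$. Since $Z\ge1$, we have $1-w\le(m-1)e^{|G|-1/\tau}$. Therefore
\[
\alpha\tr T\le e^{|G|}+(1-w)\mu n\le e^{|G|}\big(1+mn\,e^{-1/\tau}\big)\le2e^{|G|}.
\]

(c) As $\tau\to0$, the convex objective converges locally uniformly to $\log\E e^G-\E_TG$. This limit is strictly convex on kernels with zero row sums, and its gradient vanishes at $G_0$. The minimizers therefore converge to $G_0$.
\end{proof}

\end{document}
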